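\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\vxi}{{\underline{\xi}}}
\newcommand{\vz}{{\underline{z}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Network Coding for Three Unicasts:\\
A Two-Slot Alignment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das, Vishwanath, Jafar and Markopoulou showed that three unicast sessions of mincut one in a directed acyclic network can each approach rate $1/2$ by interference alignment, provided that the transfer functions satisfy certain non-degeneracy assumptions. This paper gives a short, self-contained proof that uses two time slots in place of an unbounded symbol-extension. One coding coefficient of the second slot is chosen so that the interference aligns exactly. Under the same assumptions, the rate is exactly $1/2$ over every finite field of the given characteristic with at least $79$ elements.
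\end{abstract}

\begin{IEEEkeywords}
interference alignment, linear network coding, three unicast sessions.
\end{IEEEkeywords}

\section{Introduction}
Unicast sessions that share a linearly coded network interfere with each other, much as the users of a wireless channel do \cite{KM}. Das, Vishwanath, Jafar and Markopoulou \cite{Das} used this analogy to bring the alignment scheme of Cadambe and Jafar \cite{CJ} to directed acyclic networks. Their main theorem concerns three sessions of mincut $1$. If three ratios of transfer functions are not rational functions of a fourth ratio $t$, then each session achieves a rate arbitrarily close to $1/2$.

The proof in \cite{Das} codes over $2n+1$ slots with Vandermonde precoders, needs three determinants of order $2n+1$ to be non-zero, and lets $n$ and the field size grow. Constant $t$ requires a second family of precoders. Han, Wang and Shroff \cite[Prop.~1]{Han} justify the determinant step by reducing it to linear independence of polynomials. Meng \emph{et al.} \cite{Meng12,Meng13} reduce the assumptions to a finite list, and use two slots when $t$ is constant \cite[Thm.~1]{Meng12}. For non-constant $t$, these works keep the asymptotic scheme.

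In this paper, we use two slots for every $t$. Interference aligns over two slots as soon as $t$ takes the same value in both. Our main observation is that, in an acyclic network, a non-constant $t$ is a fractional linear function of some coding coefficient. We may therefore use $t$ as a coordinate in place of that coefficient. The assumptions of \cite{Das} then say just that the other three ratios can change while $t$ stays fixed, and this is what the destinations need in order to decode. No rank computation or limit is involved.

Several ingredients come from earlier work. Pairing two channel states is the idea of ergodic alignment \cite{Nazer}. The two-slot condition on $t$ is that of Dierks, Kramer and Zirwas \cite[Thm.~1]{Dierks} for two wireless subcarriers. Ramakrishnan \emph{et al.} \cite{Rama} proposed ergodic alignment inside a network, and argued that for three sessions of mincut $1$ other methods reach half the mincut whenever alignment does.\footnote{This description of \cite{Rama} is from memory.} We thus claim no priority for the exact rate $1/2$. Our contribution is Lemma~\ref{lem:linear} and the short proof that it permits. The closest statement we know is the Linearization Property \cite[Lemma~3]{Meng12}, which concerns ratios of four transfer functions after all but one coefficient have been fixed. Lemma~\ref{lem:linear} concerns the six functions in $t$ and fixes no coefficient.

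Section~\ref{sec:model} describes the model, and Section~\ref{sec:three} contains the proof. Section~\ref{sec:disc} compares the result with \cite{Das}, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
Fix a prime $p$. We write $\bF_p[\cdot]$ for a polynomial ring and $\bF_p(\cdot)$ for a field of rational functions.

The model is that of \cite{KM,Das}. The network is a finite directed acyclic graph whose links each carry one field symbol per slot. For $i=1,2,3$, source $S_i$ has a message for destination $D_i$, and the mincut between them is $1$. We attach an input link $\sigma_j$ entering $S_j$ and an output link $\tau_i$ leaving $D_i$. We write $e\to f$ if link $e$ ends where link $f$ begins, and number the links so that $e\to f$ implies $e<f$.

Each pair $e\to f$ has its own coding coefficient $\xi_{ef}$, the weight of the symbol on $e$ in the symbol on $f$. These variables form the vector $\vxi$. The code designer assigns values to $\vxi$ in each slot.

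The gain $g_i(e)\in\bF_p[\vxi]$ is the sum, over all paths from $e$ to $\tau_i$, of the product of the coefficients along the path. It has degree at most $1$ in each variable, and it involves $\xi_{e'f}$ only if $e'\ge e$. We have $g_i(\tau_i)=1$ and $g_i(\tau_k)=0$ for $k\ne i$. For every link $e$ that is not an output link,
\begin{equation}\label{eq:rec}
g_i(e)=\sum_{f:\,e\to f}\xi_{ef}\,g_i(f).
\end{equation}
The transfer functions are $m_{ij}=g_i(\sigma_j)$. If the sources send $x_1,x_2,x_3$, then $D_i$ receives
\[
y_i=m_{i1}(\vxi)x_1+m_{i2}(\vxi)x_2+m_{i3}(\vxi)x_3 .
\]
Each $m_{ii}$ is non-zero, because there is a path from $S_i$ to $D_i$.

\section{Three Unicast Sessions in Two Slots}\label{sec:three}
As in \cite{Das}, we first treat networks in which every source reaches every destination, and then the remaining ones. We use one elementary fact: \emph{a non-zero polynomial over a finite field $\bF$, of degree less than $|\bF|$ in each variable, has a non-zero value on $\bF$}. It follows by induction on the number of variables, since a non-zero polynomial of degree $d$ in one variable has at most $d$ roots.

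\subsection*{\textbf{Case I:} All transfer functions are non-zero}
Put $a=m_{12}m_{23}m_{31}$, $b=m_{21}m_{13}m_{32}$, $t=a/b$, and
\[
h_1=\frac{m_{11}m_{32}}{m_{12}m_{31}},\quad
h_2=\frac{m_{22}m_{31}}{m_{21}m_{32}},\quad
h_3=\frac{m_{33}m_{21}}{m_{23}m_{31}}.
\]
Assumptions (A2)--(A4) of \cite{Das} are
\begin{equation}\label{eq:A}
h_1,\ h_2,\ h_3\notin\bF_p(t).
\end{equation}
That paper also assumes (A1), that no $m_{ij}$ with $j\ne i$ is a non-zero constant multiple of $m_{ii}$. We do not use it.

\begin{lem}\label{lem:linear}
Let all $m_{ij}$ be non-zero. Then either $t=1$, or we can write $\vxi=(\theta,\vz)$, with $\theta$ a single coefficient, so that $t$ depends on $\theta$ and
\begin{equation}\label{eq:mob}
t=\frac{\alpha\theta+\beta}{\gamma\theta+\delta},\qquad \alpha,\beta,\gamma,\delta\in\bF_p[\vz].
\end{equation}
\end{lem}
\begin{IEEEproof}
Define $r_{ik}(e)=g_i(e)/g_k(e)$ whenever both gains are non-zero. Then $t=r_{13}(\sigma_2)\,r_{32}(\sigma_1)\,r_{21}(\sigma_3)$. The idea is to push these factors downstream, merging any two that meet. Among all cyclic expressions
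\[
t=r_{i_1i_2}(e_1)\cdots r_{i_\ell i_1}(e_\ell),\qquad 1\le\ell\le3,
\]
with distinct $i_1,\ldots,i_\ell$, choose one with $\ell$ least and, subject to this, with $e_1+\cdots+e_\ell$ greatest.

If $\ell=1$, then $t=1$. Let $\ell\ge2$. The links $e_1,\ldots,e_\ell$ are distinct, since any two factors are neighbors in the cycle and $r_{ij}(e)r_{jk}(e)=r_{ik}(e)$ would shorten it. Let $r=r_{ik}(e)$ be the factor with the smallest link. As $i\ne k$, the link $e$ is not an output link, and \eqref{eq:rec} gives
\[
r=\frac{\sum_f\xi_{ef}\,g_i(f)}{\sum_f\xi_{ef}\,g_k(f)}.
\]
The variables $\xi_{ef}$ occur neither in the gains of the links $f$ nor in the other factors, whose links all come after $e$. So if $r$ depends on one of these variables, we can take it as $\theta$.

Otherwise, comparing coefficients in $g_i(e)=r\,g_k(e)$ gives $g_i(f)=r\,g_k(f)$ whenever $e\to f$. Some such $f$ has $g_k(f)\ne0$, and then $r=r_{ik}(f)$. Since $f>e$, this contradicts the choice of the expression.
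\end{IEEEproof}

\begin{thm}\label{thm:one}
Consider a network as in Section~\ref{sec:model} whose transfer functions are all non-zero and satisfy \eqref{eq:A}. Let $\bF$ be a finite field of characteristic $p$ with $|\bF|\ge79$. Then a linear alignment scheme over $\bF$ delivers one symbol from $S_i$ to $D_i$, for all three $i$, in two slots. Every session thus achieves rate $1/2$.
\end{thm}
\begin{IEEEproof}
\emph{1) The scheme.} Suppose that the two slots use assignments $\vxi$ and $\vxi'$, and let a prime mark evaluation at $\vxi'$. We claim that it suffices to have, for all $i$ and $j$,
\begin{equation}\label{eq:pair}
m_{ij}\,m_{ij}'\ne0,\qquad t'=t,\qquad h_i'\ne h_i .
\end{equation}
Put $\lambda_{ij}=m_{ij}'/m_{ij}$ and
\begin{align*}
(c_1,c_2,c_3)&=(1,\ \lambda_{31}/\lambda_{32},\ \lambda_{21}/\lambda_{23}),\\
(d_1,d_2,d_3)&=(\lambda_{12}c_2,\ \lambda_{21},\ \lambda_{31}).
\end{align*}
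Source $S_j$ sends $x_j$ and then $c_jx_j$. Destination $D_i$ receives $y_i$ and then $y_i'$, and computes
\begin{equation}\label{eq:dec}
\frac{y_i'}{d_i}-y_i=\sum_{j=1}^3 m_{ij}\Big(\frac{\lambda_{ij}c_j}{d_i}-1\Big)x_j .
\end{equation}
Direct substitution gives
\[
\Big[\frac{\lambda_{ij}c_j}{d_i}\Big]_{i,j}=
\begin{bmatrix}
h_1'/h_1&1&t/t'\\
1&h_2'/h_2&1\\
1&1&h_3'/h_3
\end{bmatrix}.
\]
By \eqref{eq:pair}, both interference terms in \eqref{eq:dec} vanish, and a non-zero multiple of $x_i$ remains.

\emph{2) The second slot.} We first satisfy \eqref{eq:pair} with rational functions. If $t\ne1$, take \eqref{eq:mob} in lowest terms and solve it for $\theta$:
\[
\theta=\varphi(t,\vz):=\frac{\delta t-\beta}{\alpha-\gamma t}.
\]
Since $t$ depends on $\theta$, the variables $(t,\vz)$ are algebraically independent, and every rational function of $\vxi$ can be written as $H(t,\vz)$. Take a fresh copy $\vz'$ of $\vz$ and put
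\[
\vxi'=\big(\varphi(t,\vz'),\ \vz'\big).
\]
If $t=1$, simply put $\vz=\vxi$ and $\vxi'=\vz'$.

In both cases, passing from $\vxi$ to $\vxi'$ keeps $t$ and renames $\vz$ as $\vz'$. Hence $t'=t$ and $m_{ij}'\ne0$. Moreover, $H(t,\vz')=H(t,\vz)$ only if $H$ is free of $\vz$, that is, lies in $\bF_p(t)$. So \eqref{eq:A} gives $h_i'\ne h_i$.

\emph{3) Values in $\bF$.} It remains to assign values to $(\vxi,\vz')$ so that no denominator or non-zero quantity above vanishes. All degrees below are degrees in any single variable. If $t\ne1$, then
\[
\varphi(t,\vz')=\frac{\delta(\vz')a(\vxi)-\beta(\vz')b(\vxi)}{\alpha(\vz')b(\vxi)-\gamma(\vz')a(\vxi)}=:\frac PQ .
\]
The numerator and denominator of \eqref{eq:mob} divide $a$ and $b$, so $P$ and $Q$ have degree at most $3$. If $t=1$, put $Q=1$. Then $n_{ij}=Qm_{ij}'$ is a polynomial of degree at most $4$, and $h_i'$ is obtained from $h_i$ by writing $n$ for $m$. Cross-multiplying $h_i'-h_i$ gives a non-zero polynomial $\Delta_i$ of degree at most $10$. The non-zero polynomial
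\[
Q\,\Delta_1\Delta_2\Delta_3\prod_{i,j}m_{ij}n_{ij}
\]
has degree at most $3+30+45=78$, so it has a non-zero value on $\bF$. At such a point $\vxi'$ is defined, the identity $t'=t$ persists, and \eqref{eq:pair} holds.
\end{IEEEproof}

\subsection*{\textbf{Case II:} Some interference transfer functions are zero}
Following \cite{Das}, replace each zero $m_{ij}$, $i\ne j$, by a new variable $\eta_{ij}$. The modified assumptions are \eqref{eq:A} for the resulting $t,h_1,h_2,h_3$.

\begin{thm}\label{thm:two}
Consider a network as in Section~\ref{sec:model} in which some $m_{ij}$, $i\ne j$, is zero and the modified assumptions hold. Then the conclusion of Theorem~\ref{thm:one} holds over every finite field of characteristic $p$ with at least $79$ elements.
\end{thm}
\begin{IEEEproof}
Append the new variables to $\vxi$. Each occurs exactly once in $a/b$, so any one of them serves as $\theta$ in \eqref{eq:mob}. The modified transfer functions still have degree at most $1$ in each variable. The proof of Theorem~\ref{thm:one} therefore gives a scheme for the modified system. Run it on the actual network. This only deletes from \eqref{eq:dec} some interference terms, each of which was already zero.
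\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Theorems~\ref{thm:one} and~\ref{thm:two} imply Theorems III.1 and III.2 of \cite{Das}, whose proofs take $p$ large. For any $p\ge79$ we can use $\bF=\bF_p$, so the field size depends neither on the network nor on the distance from rate $1/2$. For a smaller prime, take $\bF=\bF_{p^k}$ with $p^k\ge79$ and send each symbol in $k$ uses of a link. This is an $\bF_p$-linear vector code of rate $1/2$ and block length $2k$, and $k=7$ always suffices. The particular rates $\big(\frac{n+1}{2n+1},\frac{n}{2n+1},\frac{n}{2n+1}\big)$ of \cite{Das} also follow: run $n$ two-slot blocks, and then give one slot to $S_1$ alone.

The proof uses two features of the model. First, the gains come from an acyclic network, whereas the precoders of \cite{CJ} apply to arbitrary gains. Second, the designer may choose the coefficients, as the model of \cite{Das} allows. When $t\ne1$, one coefficient of the second slot is computed from the others. The scheme therefore does not replace the asymptotic one in the setting of \cite{Han,Meng12,Meng13}, where all interior coefficients are drawn independently at random. We make no claim for more than three sessions.

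\section{Conclusions}\label{sec:concl}
Under the assumptions of \cite{Das}, three unicast sessions of mincut $1$ achieve rate $1/2$ by alignment in two slots, once the field has at least $79$ elements. The reason is that the ratio $t$ is either constant or can serve as a coordinate, and so can be held fixed from one slot to the next.

\end{document}
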